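# CYCLE COMPLEXITY OF DERIVATIVE FREE MULTILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the order in which a derivative-free method must visit a hierarchy of $r$ smooth objective functions of $n$ variables. Each sequence of levels is given a weight. We prove that every sequence of weight below a constant must occur, in the worst case, in any randomized method that finds approximate critical points, with about $n/4$ function values for each term. The dimension is required to exceed a multiple of an arbitrarily small fixed power of the single-level iteration count, times a logarithm of the evaluation budget. A W-cycle of weight $O(r^2)$ solves the problem. An analogous result, with a factor exponential in $r$, holds for deterministic convex minimization in polynomially large dimension. In these settings one-way refinement is no better in order than using the finest level alone, whatever models it passes upward. For geometric hierarchies we find the exact order of work for V-cycles and for every fixed number of nested loops.

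**Keywords:** Derivative-free optimization; multilevel optimization; multigrid cycles; oracle complexity; lower bounds.

**AMS Subject Classification:** 90C56, 90C60, 90C26, 65K05, 65N55.

## 1. Introduction

An objective function that depends on the solution of a differential equation can be evaluated on many meshes, and there are two ways of using them. A one-way method goes from coarse to fine and never returns. A recursive method goes back to the coarse levels repeatedly [7, 12]. For elliptic equations the one-way approach can already be optimal [4].

The choice is of particular interest when only function values are available, because models are then expensive and worth keeping. The main algorithm of Karasözen [8] is one-way, but it passes on more than a starting point: each level inherits a quadratic model, and possibly an interpolation set, from the level below. A variant that evaluates the coarser function again brought no gain in the experiments of [8]. This raises the question whether inherited information can replace recursion and, if it cannot, which cycles are needed.

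Existing complexity results mainly count evaluations. Sequential allocations of levels are studied in [2, 15], a multilevel method for expensive accuracy in [13], and a two-level accelerated method in [9]. Lower bounds for function values on a single level are given in [6] for convex problems and in [14, 18] for nonconvex ones. Lower bounds for derivative oracles in small dimension appear in [17, 19], and [17] separates the budgets for gradients and Hessians. The closest result on the *order* of evaluations that we know is that of Arjevani and Shamir [3]. They bound the communication rounds between machines holding similar convex functions by distributing the links of a chain among them.

In this paper we determine which sequences of levels are unavoidable, up to a factor in their weight. The factor is $O(r^2)$ for critical points and randomized methods, in dimension an arbitrarily small fixed power of the iteration count. It is exponential in $r$ for convex problems and deterministic methods, in polynomial dimension. The methods may choose their levels adaptively and retain everything they have seen. The following statements then hold in the worst case, provided the tolerance is small enough for the finest level to matter.

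- Every successful method contains the recursive cycle for a somewhat larger tolerance.
- The levels below a given level save at most a constant factor, unless the method returns to them about as often as the recursive cycle does.
- For geometric hierarchies, V-cycles have the order of work of the best two-level method, and each further nested loop lowers the exponent.

The upper bounds use known techniques, and the new part is the lower bounds. They build on the chains, flat zones and random rotations of [3, 5, 16]. A plain nonconvex chain can be easy for randomized methods that use exact values [14]. We therefore lock every link with a key that costs order $n$ values to find, and we arrange the links in a tree so that the same coordinates can be reused.

Section 2 describes the methods and states the main theorems. Section 3 applies them to geometric hierarchies, and Section 4 contains their proofs.

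## 2. Derivative free multilevel methods and their cycles

Consider functions $f_1,\dots,f_r:\mathbb R^n\to\mathbb R$, where $f=f_r$ is to be minimized, and put $f_0=0$. The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. We assume A.1 together with one of A.2 and A.3.

- **A.1:** The gradient of $f-f_{i-1}$ is $L_i$-Lipschitz for $i=1,\dots,r$, where $L_1\ge\dots\ge L_r>0$.
- **A.2 (nonconvex problem):** $f(0)-\inf f\le\Delta$. A solution is a point with $|\nabla f(x)|\le\epsilon$. We put $T_i=L_i\Delta/\epsilon^2$.
- **A.3 (convex problem):** $f$ is convex and has a minimizer of norm at most $R$. A solution is a point with $f(x)-\min f\le\epsilon$. We put $T_i=R\sqrt{L_i/\epsilon}$.

Thus $T_1$ is the classical single-level iteration count. We assume $T_r\ge1$ throughout.

A *method* knows these constants. It repeatedly chooses a level $i$ and a point $x\in\mathbb R^n$, receives the exact value $f_i(x)$, and finally returns a point. Its choices are arbitrary measurable functions of the earlier values and, if it is randomized, of a random seed. It is *successful* if it returns a solution with probability at least $1/2$ on every admissible hierarchy. A *sweep* is a set of $n+1$ values on one level that gives a forward-difference gradient.

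A *word* is a finite sequence $v=(v_1,\dots,v_J)$ of levels. Its *weight* is
$$\|v\|=\sum_{j=1}^J\frac1{T_{v_j}} .$$
Put $q=\lfloor n/4\rfloor$, and let $n\ge16$. Given $v$, divide a run into consecutive *stages*, where stage $j$ ends as soon as it includes $q$ evaluations on levels $\ge v_j$. The run *contains* $v$ if all $J$ stages end. Any number of coarser evaluations may occur within a stage.

For the nonconvex problem we use the following algorithm, which is based on the first-order corrections of [7, 12].

**Step 0: Initialization.** Put $t=0$, $x_0=0$ and $h=\epsilon/(16rL_1)$. Let $P_i$ be the largest power of two not exceeding $L_1/L_i$.

**Step 1: Level choice.** Let $i$ be the highest level for which $P_i$ divides $t$.

**Step 2: Model update.** Perform sweeps at $x_t$ with increment $h/\sqrt n$ on the levels $i,i-1,\dots,1$. For $j\le i$, replace $g_j$ by the resulting approximation of $\nabla(f_j-f_{j-1})(x_t)$. Put $g=g_1+\dots+g_r$.

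**Step 3: Termination or step.** If $|g|\le\epsilon/2$, return $x_t$. Otherwise put $x_{t+1}=x_t-hg/|g|$, increase $t$ by one and go to Step 1.

We call this the *W-cycle*. When $L_i=2L_{i+1}$, each level is visited twice as often as the next finer one.

**Theorem 2.1.** *Under A.1 and A.2, the W-cycle finds a solution with at most $129\,rT_i$ sweeps on each level $i$. Under A.1 and A.3, a deterministic recursive method does so with at most $C^rT_i$ sweeps on each level $i$. In both cases the levels of the sweeps follow a word fixed in advance, of weight at most*
$$U=129\,r^2\quad\text{and}\quad U=rC^r,\quad\text{respectively.}$$

The next two theorems are the main results.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $D,N\ge1$ be integers and let $v$ be a word with*
$$\|v\|\le C^{-D},\qquad n\ge C\,D\,T_1^{3/D}\log(NT_1).$$
*For every randomized method making at most $N$ evaluations, there is a hierarchy of $C^\infty$ functions satisfying A.1 and A.2 on which, with probability at least $0.99$, the method fails or its run contains $v$. If $v$ has $r_v$ different letters, this hierarchy also satisfies, for $1\le i\le r$,*
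$$\sup|f-f_i|\le C^D\epsilon^2/L_r,\qquad \sup|\nabla f-\nabla f_i|\le CDr_v\,\epsilon. \tag{1}$$

**Theorem 2.3.** *Let $\|v\|\le1/17$ and $n\ge CT_1^6\log(2N)$. For every deterministic method making at most $N$ evaluations, there is a hierarchy of convex functions satisfying A.1 and A.3 on which the method fails or its run contains $v$. This hierarchy also satisfies, for $2\le i\le r$,*
$$0\le f(x)-f_{i-1}(x)\le L_i(R^2+|x|^2). \tag{2}$$

By (1) and (2), the hard hierarchies are close in value as well as in curvature. The budget $N$ enters only through its logarithm, so it leaves room for coarse interpolation models of any fixed degree. In Theorem 2.2 one may also take $D=\lceil\eta\log T_1\rceil$. For a budget polynomial in $T_1$, a dimension of order $\log^2T_1$ then suffices, and the admissible weight is $T_1^{-O(\eta)}$.

In the corollaries we assume the dimension condition of the relevant theorem and write $\theta=C^{-D}$ or $\theta=1/17$ for its bound on the weight. Methods make at most $N$ evaluations, and they are deterministic in the convex case. A word is *forced* if every successful method has a run that contains it.

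**Corollary 2.1.** *Every word of weight at most $\theta$ is forced, and no word of weight greater than $5U$ is forced. If $T_r\ge U/\theta$, then the word of Theorem 2.1 is itself forced, when taken at the larger tolerance for which all $T_i$ are divided by $U/\theta$.*

*Proof.* The first and last statements follow directly from the three theorems. Suppose that a run of the method of Theorem 2.1 contains $v$. Charge $1/T_i$ for each evaluation on level $i$. Stage $j$ is charged at least $q/T_{v_j}$, so $q\|v\|\le(n+1)U\le5qU$. □

A *return* is a pair of consecutive evaluations in which the level decreases. It *crosses* $i$ if it goes from a level $\ge i$ to a level $<i$.

**Corollary 2.2.** *Let $T_r\ge4/\theta$ and $1\le i\le r$. Every successful method has a run in which, after the first evaluation on level $r$, there are either*

*(a) at least $\theta T_i/16$ returns crossing $i$, or*

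*(b) at least $\theta qT_1/32$ evaluations on levels $\ge i$.*

*Proof.* Let $M=\lfloor\theta T_i/4\rfloor\ge\theta T_i/8$. Take the word consisting of the letter $r$ followed by $M$ blocks, each formed by the letter $i$ and $\lfloor T_1/T_i\rfloor$ ones. Its weight is at most $\theta/4+\theta/2$, so some run contains it.

The part of this run belonging to one block has an evaluation on a level $\ge i$, followed by at least $qT_1/(2T_i)$ further evaluations. Either all of these are on levels $\ge i$, or a return crosses $i$ within this part. One of the two cases holds for at least $M/2$ blocks. □

The number in (b) has the order of the entire single-level cost. Thus the levels below $i$ give no improvement in order unless the method returns to them order $T_i$ times.

## 3. Example: geometric hierarchies

Put $k_i=2^{r-i}$ and $K=k_1$. Suppose that $T_i=k_iT_r$ and that a value on level $i$ costs $k_i^{-a}$, where $a>0$. The *work* $\mathcal W$ of a method is its largest total cost over all runs, divided by $nT_r$. Using the finest level alone gives work $O(K)$.

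The restrictions below concern only the part of a run that starts with its first evaluation on level $r$. Any initialization, such as full multigrid, is therefore allowed.

A *peak* is a maximal stretch of evaluations on one level that is followed by a lower level and is not immediately preceded by a higher one. A method has *depth* $d$ if all its peaks lie on a fixed set of at most $d-1$ levels and each peak has at least $n$ evaluations, as is needed to build a linear model. One-way methods have depth one. V-cycles that build a linear model on level $r$ in each cycle have depth two, however many steps they take on the other levels.

**Theorem 3.1.** *Fix $a,\eta>0$ and an integer $d\ge1$; constants may depend on them. Let $T_r\ge C$. Consider successful randomized methods under A.1 and A.2 with $n\ge CT_1^\eta$, or successful deterministic methods under A.1 and A.3 with $n\ge CT_1^7$.*

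*(i) The least work of a method of depth $d$ is of exact order*
$$K^{1/(1+a+\dots+a^{d-1})}.$$

*(ii) Let $0\le m\le K$ and $\Phi=\max\{1,K(1+m)^{-a}\}$. The least work of a method with at most $mT_r$ returns lies between $c\,\Phi$ and $C(1+m)^\eta\,\Phi$.*

*(iii) Every method has work at least $c\max\{1,K^{1-a}\}$.*

*Proof.* For the lower bounds we may assume $\mathcal W\le K$. Then $N\le nT_1^{1+a}$, and the dimension conditions of Section 2 hold, with $D=\lceil6/\eta\rceil$ in Theorem 2.2.

The word consisting of $\lfloor\theta T_r\rfloor$ letters $r$ is forced, so $\mathcal W\ge c$. Put $X=C\mathcal W\ge1$ with $C$ large. Alternative (b) of Corollary 2.2 implies
$$K\le Xk_i^a. \tag{3}$$
Alternative (a) is impossible for $i=1$, which proves (iii). For the lower bound in (ii), choose the smallest $k_i>16m/\theta$, or $i=1$ if there is none. Again (a) is impossible, and (3) applies with $k_i\le C(1+m)$.

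For (i), let $k^*$ be the smallest $k_i$ satisfying (3). If $k_i<k^*$, alternative (a) holds. Each return crossing $i$ ends an excursion on levels $\ge i$, and each such excursion has a peak. If $j$ is the lowest peak level with $j\ge i$, each of these peaks costs at least $nk_j^{-a}$. Hence $k_j\le k_i\le Xk_j^a$.

It follows that at most $d-1$ intervals of the form $[k,Xk^a]$ cover all powers of two in $[1,k^*)$. Put $b_0=1$ and $b_{l+1}=2Xb_l^a$, and order the intervals by their left ends. By induction, the first power of two not covered by the first $l$ intervals is at most $b_l$. Indeed, an interval covering that power starts at or below $b_l$, and so ends at or below $Xb_l^a$. Therefore $k^*\le b_{d-1}$, and (3) gives
$$K\le b_d=(2X)^{1+a+\dots+a^{d-1}}.$$

For the upper bounds, take any numbers $1=b_0\le\dots\le b_p\le b_{p+1}=K$. For each $l\le p$, keep the level whose $k_i$ is the largest power of two not exceeding $b_l$, and apply Theorem 2.1 to this smaller hierarchy. The level belonging to $b_l$ receives $O(b_{l+1}T_r)$ sweeps; if several indices give the same level, use the largest one. The depth is at most $p+1$, and, with constants depending on $p$,
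$$\text{the number of returns is }O(b_pT_r),\qquad \mathcal W=O\Big(\sum_{l=0}^p b_{l+1}b_l^{-a}\Big).$$

For (i), take $p=d-1$ and $b_{l+1}=Yb_l^a$, where $Y=K^{1/(1+a+\dots+a^{d-1})}$. For (ii), take $p=\lceil1/\eta\rceil$ and $b_l=(m/C)^{l/p}$ for $l\le p$, with $C$ so large that there are at most $mT_r$ returns. Then
$$\mathcal W=O\big(Km^{-a}+m^{1/p}\max\{1,m^{1-a}\}\big)=O(m^\eta\Phi).$$
If $m<C$, use the finest level alone. □

As an illustration, suppose that a convex problem has discretization error of order $h^2$ in the sense of A.1 and evaluation cost of order $h^{-2}$ on a mesh of width $h$. Then $a=2$ and $K\asymp h^{-1}$ for the finest width $h$. In the dimensions covered by Theorem 3.1 we obtain:

| Class of methods | Least work |
|---|---|
| finest level only | $\asymp h^{-1}$ |
| one-way, with arbitrary inherited models | $\asymp h^{-1}$ |
| depth two (V-cycles) | $\asymp h^{-1/3}$ |
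| depth three | $\asymp h^{-1/7}$ |
| unrestricted | $O(h^{-\eta})$ for every $\eta>0$ |

## 4. Convergence of the recursive methods and proofs of the lower bounds

### 4.1. Upper bounds

*Proof of Theorem 2.1 under A.2.* The gradient of $f_j-f_{j-1}$ is $2L_j$-Lipschitz, and each forward-difference gradient has error at most $L_1h$. A point $x$ with $|x-x_t|\le h$ is within $P_jh$ of the point where $g_j$ was computed. Hence
$$|\nabla f(x)-g|\le\sum_{j=1}^r(2L_jP_jh+2L_1h)\le\epsilon/4 .$$
So the returned point is a solution, and each step decreases $f$ by at least $h\epsilon/4$. There are at most $64rT_1$ steps, and level $i$ receives at most $1+64rT_1/P_i\le129rT_i$ sweeps. □

For the convex problem we nest the accelerated proximal method of [11], used as in [9], and combine it with recursive regularization [1, 10]. At first we work with exact gradients. A *level-$i$ function* is a convex function equal to $f_i$ plus a known multiple of $|x|^2$ plus a known affine function.

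**Lemma 4.1.** *Let $\phi$ be a level-$i$ function, $y\in\mathbb R^n$ and $\lambda>0$, with $\lambda\le8L_i$ if $i\ge1$. Using at most $C^i\sqrt{L_j/\lambda}$ gradients on each level $1\le j\le i$, one can find $z$ with*
$$|\nabla\phi(z)+\lambda(z-y)|\le\tfrac\lambda2|z-y| .$$

*Proof.* For $i=0$ the function is a known quadratic, and the left side can be made zero. Let $i\ge1$ and $\Lambda=8L_i$, and assume the lemma for $i-1$.

*Basic step.* Let $\psi$ be a level-$i$ function, $y$ any point, and $e=f_i-f_{i-1}$. The function
$$\tilde\psi=\psi-e+\langle\nabla e(y),\cdot\rangle+L_i|\cdot-y|^2$$
is a level-$(i-1)$ function. The gradient of $\tilde\psi-\psi$ is $4L_i$-Lipschitz and vanishes at $y$. The induction hypothesis for $\tilde\psi$ and $\Lambda$ therefore gives $z$ with $|g+\Lambda(z-y)|\le\Lambda|z-y|$, where $g=\nabla\psi(z)$. Equivalently,
$$\langle g,y-z\rangle\ge|g|^2/(2\Lambda). \tag{4}$$

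*Acceleration.* Let $x^*$ minimize $\psi$, and start from $u=x$ and $S=0$. Choose $s>0$ with $\Lambda s^2=S+s$, take a basic step at $y=(Sx+su)/(S+s)$, and replace $(x,u,S)$ by $(z,u-sg,S+s)$. By convexity and (4), the quantity $S(\psi(x)-\psi(x^*))$ increases by at most
$$(S+s)\langle g,z-y\rangle+s\langle g,u-x^*\rangle\le\tfrac12|u-x^*|^2-\tfrac12|u-sg-x^*|^2 .$$
After $t$ steps $S\ge t^2/(4\Lambda)$, so
$$\psi(x)-\psi(x^*)\le2\Lambda|x_{\rm start}-x^*|^2/t^2. \tag{5}$$
If $\psi$ is $\mu$-strongly convex, then $\lceil100\sqrt{\Lambda/\mu}\rceil$ steps multiply the distance to $x^*$ by at most $\gamma=1/50$.

*Regularization.* Let $x_0$ be the point $y$ of the lemma, and let $m\ge1$ be minimal with $2^m\lambda\ge\Lambda$. Define successively
$$\psi_k=\phi+\sum_{l=0}^k2^{l-1}\lambda|\cdot-x_l|^2 ,$$
with minimizer $x_k^*$, and put $d_k=|x_k-x_k^*|$. For $k<m$, compute $x_{k+1}$ with $|x_{k+1}-x_k^*|\le\gamma d_k$. Comparing $\psi_{k+1}$ at $x_{k+1}^*$ and $x_k^*$ shows that $d_{k+1}\le\gamma d_k$.

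Finally take a basic step for $\psi_m$ at $x_m$. By (4) and strong convexity,
$$\langle g,x_m-x_m^*\rangle\ge|g|^2/(2\Lambda)+\Lambda|z-x_m^*|^2 .$$
Thus $|g|\le2\Lambda d_m$ and $|z-x_m^*|\le d_m$. Since also $|x_{k+1}-x_k|\le 2d_k$, we get $|z-x_l|\le4\gamma^ld_0$ for every $l$. Consequently
$$|\nabla\psi_0(z)|\le\lambda d_0\Big(2(2\gamma)^m+4\sum_{l=1}^m(2\gamma)^l\Big)\le0.4\,\lambda d_0,\qquad |z-x_0|\ge(1-5\gamma)d_0=0.9\,d_0 .$$
This is the required inequality. The number of basic steps is a geometric sum of order $\sqrt{L_i/\lambda}$. Each uses at most three gradients and one call of the induction hypothesis, which gives the stated count. □

*Proof of Theorem 2.1 under A.3.* Apply (5) to $\psi=f$ with $i=r$, starting from $0$, with $t=\lceil\sqrt{32}\,T_r\rceil$. This gives error at most $\epsilon/2$ with at most $C^rT_j$ gradients on level $j$.

All loop lengths are fixed in advance. Every evaluation point, and the output, is a linear combination of earlier gradients with coefficients fixed in advance, and all $\nabla f_j$ are $2L_1$-Lipschitz. Gradient errors of size $\delta$ therefore move the output by at most $C'\delta$, where $C'$ depends only on the known parameters. Sweeps with a sufficiently small increment give error at most $\epsilon$. □

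### 4.2. The nonconvex lower bound

We first build the hierarchy for tolerance $1$ and rescale it at the end. Each position of the word receives a hidden key, visible only from the corresponding level upward. Finding the key reveals a direction, and moving in that direction activates the next key.

**The tree.** Put $\ell_j=L_1/L_{v_j}\ge1$, $V=\sum_j\ell_j=T_1\|v\|$ and $b=V^{1/D}$. The nodes of the tree are intervals of positions in $v$. The root is the whole word and has depth $0$.

An inner node of depth $k$ has $\sum\ell_j\le2b^{D-k}$, and is divided from left to right as follows. A position with $\ell_j\ge b^{D-k-1}$ becomes a leaf. The other positions are collected into intervals, which become inner nodes. Such an interval is closed when its sum reaches $b^{D-k-1}$, or when a leaf or the end is reached. Every node has at most $4b+1\le5b$ children, and all nodes of depth $D$ are leaves.

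We shall choose absolute constants $G\ge1$ and then $B\ge2$. Put $S_k=(7Bb)^{D-k}$. The *scale* $s_\nu$ of a node of depth $k$ is $S_k$ for an inner node, and $(7B)^{D-k}\ell_j$ for the leaf at position $j$. The children of a node of depth $k$ satisfy
$$s_l\ge S_{k+1}\ge1,\qquad B\sum_ls_l\le S_k. \tag{6}$$

**The variables.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Put
$$\beta(t)=\int_0^t(1-\chi),\qquad\varphi(z)=\sqrt{1+|z|^2},\qquad\Gamma(z)=1-\chi(4|z|),\qquad\rho(x)=\beta(|x|)\frac x{|x|}.$$
The map $\rho$ is the identity on the unit ball. It is $1$-Lipschitz, its norm is at most $2$, and its second derivative is bounded independently of the dimension.

Split $\mathbb R^n$ orthogonally as $X_0\oplus\dots\oplus X_{D-1}\oplus Z$ with $\dim X_k=\lfloor n/(2D)\rfloor$, and write points as $(x_0,\dots,x_{D-1},z)$. Every leaf $\nu$ has a unit *key* $u_\nu\in Z$. Every node $\nu$ of depth $k+1$ has a unit *direction* $\xi_\nu\in X_k$, and the directions of siblings are orthogonal. The *coordinate* of this node is
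$$y_\nu=\langle\xi_\nu,R_k\,\rho(x_k/R_k)\rangle,\qquad R_k=24G\sqrt b\,S_k .$$
The coordinate of the root is $0$.

**The functions.** Let $\nu$ be an inner node of depth $k$, with children $1,\dots,m$ from left to right. Put $\lambda_l=Bs_l$ for $l\le m$, $\lambda_{m+1}=S_k$ and $\Lambda_l=2\max\{\lambda_l,\lambda_{l+1}\}\le 2S_k$. Child $l$ is *off* if $|y_l|<S_{k+1}$, *on* if $|y_l|>\Lambda_l$, and *in transit* otherwise. Define
$$H_l(y)=\int_0^y\chi(2t/S_{k+1})\big(1-\chi(t/\Lambda_l)\big)\,dt,\qquad
\alpha_l=\frac\pi2\,\chi(y_{l-1}/\lambda_l)\big(1-\chi(y_l/\lambda_l)\big),$$
where the factor $\chi(y_0/\lambda_1)$ is replaced by $1$. Note that $H_l(y)=0$ for $|y|\le S_{k+1}/2$, and that $H_l'(y_l)=1$ in transit.

Order the children by decreasing scale, breaking ties arbitrarily, and denote this order by $\prec$. Put
$$w_l=\sin^2\alpha_l\prod_{l'\prec l}\cos^2\alpha_{l'} .$$
These numbers are nonnegative and their sum is at most $1$. For any node $\nu$, let $W_\nu$ be the product of the factors $w$ on the path from the root to $\nu$, with $W_{\rm root}=1$.

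For the inner node $\nu$ above, put
$$c_\nu=-G\sum_{l=1}^mH_l(y_l)-2S_k\,\chi(y_m/S_k)\,\beta(y_\nu/S_k).$$
For a leaf $\nu$ of scale $s$, put
$$p_\nu=Gs\big(\varphi(z/s-u_\nu)-\varphi(z/s)\big)-2s\,\Gamma(z/s-u_\nu)\,\beta(y_\nu/s),$$
$$c_\nu=p_\nu+G\big(s\varphi(z/s)-\varphi(z)\big).$$
We call $\chi(y_m/S_k)$, respectively $\Gamma(z/s-u_\nu)$, the *gate* of $\nu$. The hierarchy is
$$F=G\varphi(z)+\sum_{k<D}\frac{|x_k|^2}{8S_k}+\sum_\nu W_\nu c_\nu,\qquad
F_i=F-\sum_{\substack{\text{leaves }\nu\\ \text{with letter}\,>\,i}}W_\nu p_\nu\quad(1\le i\le r),$$
and $F_0=0$.

It is convenient to define recursively $P_\nu=c_\nu+\sum_lw_lP_l$, the sum being over the children of $\nu$. Then $P_{\rm root}=\sum_\nu W_\nu c_\nu$. By (6) we have $\sum_l\Lambda_l\le8S_k$, and so $|c_\nu|\le20Gs_\nu$ for every node. A child has at most half the scale of its parent, so induction gives
$$|P_\nu|\le40Gs_\nu,\qquad F(0)-\inf F\le80G(7B)^DV. \tag{7}$$

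**Lemma 4.2.** *For suitable absolute constants $G$ and $B$, we have $|\nabla F|>1$ at every point where the last child of the root is off.*

*Proof.* Regard the coordinates of the nodes as independent variables. Let $l$ be a child of an inner node $\nu$. Apart from $-GH_l'(y_l)$, the derivative $\partial P_\nu/\partial y_l$ has three contributions.

- The gate of $\nu$ contributes at most $4\sup|\chi'|$ in absolute value.
- The term $w_l\,\partial c_l/\partial y_l$ lies in $[-2,0]$.
- The variable $y_l$ enters the angles $\alpha_h$ with $h\in\{l,l+1\}$, with derivatives at most $C/(Bs_h)$. We have $\sum_{l'}|\partial w_{l'}/\partial\alpha_h|\le2$, and only children with $s_{l'}\le s_h$ occur in this sum. By (7), this contribution is at most $CG/B$.

Put $C_0=4\sup|\chi'|+3$. Choose $G\ge C_0+2$ with $G/\sqrt{17}\ge4\sup|\nabla\Gamma|+2$. Then choose $B$ so large that the third contribution is at most $1$. We obtain
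$$\big|\partial P_\nu/\partial y_l+GH_l'(y_l)\big|\le C_0. \tag{8}$$

Next,
$$\nabla_{x_k}F=\frac{x_k}{4S_k}+\sum_{\nu\text{ inner, of depth }k}W_\nu\nabla_{x_k}P_\nu ,$$
and by (8) the sum has norm at most $2G\sqrt{5b}$. If $|x_k|\ge R_k$ for some $k$, it follows that $|\nabla F|>1$. So assume $|x_k|<R_k$ for all $k$. If $\nu$ has depth $k$ and $W_\nu=1$, the derivative of $F$ along the direction of its child $l$ is then
$$\partial P_\nu/\partial y_l+y_l/(4S_k). \tag{9}$$
The second term is at most $1/2$ unless $l$ is on.

We now descend the tree. Suppose that we are at an inner node $\nu$ with $W_\nu=1$ whose last child is off; this holds at the root. If some child is in transit, then (8) and (9) give a derivative at most $-3/2$, and we are done.

Otherwise every child is on or off. All angles are locally constant and equal to $0$ or $\pi/2$, and the gate of $\nu$ vanishes locally. The leftmost child that is off has angle $\pi/2$. Hence exactly one child $l$ has $w_l=1$, and this child is off, so that $\beta'(y_l/s_l)=1$. There are three cases.

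1. The gate of $l$ equals $1$. Then $\partial P_\nu/\partial y_l=-GH_l'(y_l)-2\le-2$, and (9) finishes the proof.
2. The gate is less than $1$ and $l$ is a leaf. Then $\zeta=z/s_l-u_l$ satisfies $|\zeta|>1/4$. All other leaves have $W=0$, so
$$|\nabla_zF|=|G\nabla\varphi(\zeta)-2\beta(y_l/s_l)\nabla\Gamma(\zeta)|\ge2 .$$
3. The gate is less than $1$ and $l$ is an inner node. Then the last child of $l$ is not on. If it is in transit, we apply (8) and (9) to $l$. If it is off, we continue the descent from $l$.

The tree is finite, so the descent ends with $|\nabla F|>1$. □

**Lemma 4.3.** *For $1\le i\le r$ we have*
$$\|\nabla^2(F-F_{i-1})\|\le CD^3L_i/L_1,\qquad|\nabla(F-F_i)|\le CDr_v,\qquad|F-F_i|\le C^DL_1/L_r .$$

*Proof.* Dots denote derivatives along an arbitrary line traversed with unit speed. The vector $y$ of coordinates of the children of a node of depth $k$ satisfies $|\dot y|\le1$ and $|\ddot y|\le C/R_k$.

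Consider the children of scale at least $s$. They form an initial segment for $\prec$. Each coordinate enters at most two angles, so the vector $\alpha$ of their angles satisfies $|\dot\alpha|\le C/s$ and $|\ddot\alpha|\le C/s^2$. Form the tensor product
$$\Psi=\bigotimes_l(\cos\alpha_l,\sin\alpha_l)$$
over these children. With derivatives taken in the angles, the vectors $\Psi$, $\partial_l\Psi$ and $\partial_l\partial_{l'}\Psi$ for $l<l'$ are orthonormal, and $\partial_l^2\Psi=-\Psi$. Therefore $|\dot\Psi|=|\dot\alpha|$ and $|\ddot\Psi|\le|\ddot\alpha|+2|\dot\alpha|^2$.

The number $w_l$ is the sum of the squares of those entries of $\Psi$ whose first sine factor, in the order $\prec$, is the $l$th. These sets of entries are disjoint. Hence
$$\sum_l|\dot w_l|\le2|\dot\Psi|\le C/s,\qquad\sum_l|\ddot w_l|\le2|\dot\Psi|^2+2|\ddot\Psi|\le C/s^2 .$$

Now take any set of nodes of scale at least $s$, none of which is an ancestor of another. Their ancestors also have scale at least $s$. Apply the product rule to $W_\nu$ and sum from the deepest nodes upward. Each undifferentiated depth contributes a factor at most $1$, so
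$$\sum W_\nu\le1,\qquad\sum|\dot W_\nu|\le CD/s,\qquad\sum|\ddot W_\nu|\le CD^2/s^2. \tag{10}$$

For a leaf of scale $s$ we have $|p_\nu|\le Cs$, $|\dot p_\nu|\le C$ and $|\ddot p_\nu|\le C/s$. By (10), the sum of $W_\nu p_\nu$ over any set of leaves with scales in $[s,2s)$ has first derivative at most $CD$ and second derivative at most $CD^2/s$. Leaves with letters $\ge i$ have scales at least $L_1/L_i$. Summation over dyadic $s$ proves the Hessian bound for $i\ge2$. Leaves with the same letter have the same scale, which proves the gradient bound. The bound on the values follows from $\sum W_\nu\le1$.

For $i=1$ we must also bound the remaining terms of $F$. For a leaf, $c_\nu-p_\nu$ and its first two derivatives are bounded by $Cs_\nu$, $C$ and $C$. The terms containing a derivative of $W_\nu$ sum dyadically to $CD^2$, and the others sum to at most $C$. For an inner node of depth $k$ we have $|c_\nu|\le CS_k$, $|\dot c_\nu|\le C\sqrt b\le CS_k$ and $|\ddot c_\nu|\le C$. By (10), each depth contributes at most $CD^2$. The first two terms of $F$ have bounded Hessians. □

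*Proof of Theorem 2.2.* We may assume that $v$ is not empty. Then $1\le V\le C^{-D}T_1$, so $D\le\log T_1$, $J\le T_1$ and $b\le T_1^{1/D}$.

Put $f_i(x)=\epsilon\lambda F_i(x/\lambda)$, where $\lambda=CD^3\epsilon/L_1$ with the constant of Lemma 4.3. That lemma gives A.1 and (1). By (7), $f(0)-\inf f\le C^D\|v\|\Delta$, so A.2 holds when the constant of the theorem is large enough. Since $\nabla f(x)=\epsilon\nabla F(x/\lambda)$, it suffices to treat the hierarchy $F_i$ with tolerance $1$.

Choose the keys uniformly at random. For each inner node, choose the directions of its children as a uniformly random orthonormal system. All these choices are independent. Fix the seed of the method.

*A simulated run.* During stage $j$, call a node *unfinished* if its interval includes a position $\ge j$. Answer each evaluation by the formula for $F_i$ with the directions of all unfinished nodes replaced by zero. Stop when stage $J$ ends or the method returns a point.

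Suppose that a node starts after position $j$. Among this node and its ancestors, take the highest one that starts after $j$. It has a left neighbour among its siblings, and this neighbour is unfinished. Its angle is therefore zero, and the original node has $W_\nu=0$.

Consequently the answers in stage $j$ do not involve the keys of later positions. They involve the key $u$ of position $j$ only on levels $\ge v_j$. Since $\beta(0)=0$, they do so only through $\langle u,z\rangle$.

*Two likely events.* We claim that, with probability at least $0.99$, the simulated run has the following properties.

- **(E1)** At every evaluation point, and at the output, each currently unfinished node of depth $k+1$ has true coordinate $|y_\nu|\le S_{k+1}/2$.
- **(E2)** Every evaluation on a level $\ge v_j$ in stage $j$ has $|z/s-u|\ge1/2$, where $s$ and $u$ are the scale and key of position $j$.

As long as $\nu$ is unfinished, the simulated run depends neither on $\xi_\nu$ nor on the directions of its right siblings. Conditionally on all other random choices, $\xi_\nu$ is uniform on the unit sphere of a space of dimension at least $\dim X_k-5b\ge n/(4D)$. It is multiplied by a vector of norm at most $2R_k$, and $S_{k+1}/R_k\ge cb^{-3/2}$. There are at most $DJ$ nodes besides the root. By concentration on the sphere, (E1) fails with probability at most
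$$2(N+1)DJ\exp\big(-cn/(Db^3)\big).$$

For (E2), condition on everything except the key $u$ of position $j$. Until stage $j$ ends, the method learns only the products of $u$ with at most $q$ successively chosen vectors $z$. Orthonormalize these vectors as they occur, and add further ones if necessary to obtain exactly $q$. By rotation invariance, the products of $u$ with the resulting vectors have the law of the first $q$ coordinates of a uniform unit vector. Since $q\le\frac12\dim Z$, the sum of their squares exceeds $3/4$ with probability at most $2e^{-cn}$. Otherwise $u$ is at distance at least $1/2$ from the span of all these vectors $z$. So (E2) fails with probability at most $2Je^{-cn}$. The assumption on $n$ proves the claim.

*Agreement with the true run.* Under (E1), all functions $H_l$ and $\chi$ applied to unfinished coordinates vanish, as they do in the simulation. These coordinates occur elsewhere only in the factors $\beta(y_\nu/s_\nu)$, and each such term vanishes or is absent:

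- the gate of an unfinished inner node is zero, because its last child is unfinished;
- a leaf after position $j$ has $W_\nu=0$;
- for the leaf at position $j$, the term is absent on levels $<v_j$, and its gate is zero on the other levels by (E2).

By induction on the evaluations, the true and simulated runs agree. If stage $J$ ends, the true run contains $v$. Otherwise the last child of the root is unfinished when the method stops. It is off at the output by (E1), and the method fails by Lemma 4.2.

This holds with probability at least $0.99$ for every seed. Averaging gives one hierarchy for which it holds with that probability over the seed. □

### 4.3. The convex lower bound

*Proof of Theorem 2.3.* Let $v$ be nonempty, and put
$$t_j=L_{v_j}^{-1/2},\qquad t_{J+1}=0,\qquad\tau=\sum_jt_j=\frac{R\|v\|}{\sqrt\epsilon},\qquad Q=\tau\sqrt{L_1}.$$
Then $J\le Q\le T_1$. Define
$$s_j^2=\frac{R^2(t_j+t_{j+1})}{2\tau},\qquad\kappa_j=\frac{R^2}{16\tau t_j},\qquad\mu=\frac1{128\tau^2},\qquad\delta=\frac1{32\,Q^{5/2}}.$$
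For orthonormal vectors $u_1,\dots,u_J$, let $y_0=1$ and $y_j=\langle u_j,x\rangle/s_j$. With $\varphi=\sqrt{1+|x|^2/R^2}$, put
$$h_j=y_{j-1}-y_j-\delta\varphi,\qquad f_i(x)=\frac\mu2|x|^2+\sum_{j:\,v_j\le i}\frac{\kappa_j}2(h_j)_+^2 .$$
We call the terms of this sum *links*.

*Admissibility.* Each link is continuously differentiable. Almost everywhere its Hessian is
$$\kappa_j\mathbf 1_{\{h_j>0\}}\nabla h_j\nabla h_j^T-\kappa_j\delta\,(h_j)_+\nabla^2\varphi .$$
We have $R/s_j\le\sqrt{2Q}$, and hence $(h_j)_+\le4\sqrt Q\,\varphi$. Also $0\preceq\nabla^2\varphi\preceq(R^2\varphi)^{-1}I$ and $\sum_j\kappa_j\le R^2Q^2/(16\tau^2)$. The negative terms of all links together therefore have norm at most $\mu$, and every $f_i$ is convex.

Consider a nonempty set of links with letters $\ge i$. For these links $\kappa_j/s_j^2\le L_i/8$, and $\kappa_j/s_{j-1}^2\le L_i/8$ if $j>1$. Moreover $\tau^{-2}\le L_i$. Expanding $\nabla h_j$ into its three terms and using orthonormality, we bound the norm of the sum of their positive terms by
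$$3\Big(\frac{L_i}8+\frac{L_i}8+\frac{\delta^2Q^2}{16\tau^2}\Big)\le\frac{13}{16}L_i .$$
Together with $\mu\le L_i/128$, this proves A.1.

At $\bar x=\sum_js_ju_j$ all links vanish, and $|\bar x|\le R$. Thus $\min f\le\mu R^2/2$. Since $f\ge\mu|x|^2/2$, a minimizer exists and has norm at most $R$.

At the origin only the first link is nonzero, and it is at most $L_{v_1}R^2/32$. For $i\ge2$, the function $f-f_{i-1}$ is thus nonnegative, is at most $L_iR^2/32$ at the origin, and has an $L_i$-Lipschitz gradient. Its gradient at the origin therefore has norm at most $L_iR/4$, and (2) follows.

*Points that are not solutions.* Suppose that $y_J\le\delta\varphi/2$. If $(J+1)\delta\varphi\le1/2$, then $\sum_jh_j\ge1/2$, and the Cauchy–Schwarz inequality gives
$$f(x)\ge\frac1{8\sum_j\kappa_j^{-1}}=\mu R^2 .$$
Otherwise $\varphi>8$, and the term $\mu|x|^2/2$ alone exceeds $\mu R^2$. In both cases
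$$f(x)-\min f\ge\frac{\mu R^2}2=\frac\epsilon{256\|v\|^2}>\epsilon. \tag{11}$$

*The adversary.* During stage $j$, answer by the formula for $f_i$ with $u_j,\dots,u_J$ replaced by zero. When the stage ends, choose a unit vector $u_j$ that is orthogonal to $u_1,\dots,u_{j-1}$ and to the at most $q$ points evaluated on levels $\ge v_j$ in this stage. Require in addition that
$$|\langle u_j,x\rangle|\le\frac{\delta s_j}{2R}|x| \tag{12}$$
for every point $x$ evaluated so far. The orthogonality conditions leave a space of dimension at least $n/2$, and $\delta s_j/(2R)\ge cQ^{-3}$. By concentration on the sphere and the assumption on $n$, a random unit vector in this space satisfies (12) for any $N+1$ given points with positive probability. So the choice is possible.

If the method stops before stage $J$ ends, choose all remaining vectors in the same way, and include the output among the points in (12).

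At a point evaluated in stage $j$ we then have $|y_l|\le\delta\varphi/2$ for all $l\ge j$. All links after the $j$th therefore vanish. Link $j$ is absent on levels $<v_j$, and $y_j=0$ on the other levels. Thus every answer given during the stages is a true value of the final hierarchy. Either the run contains $v$, or its output satisfies $y_J\le\delta\varphi/2$ and the method fails by (11). □

The lower bounds require the dimension to grow with the accuracy. They do not cover a fixed small number of variables, such as the four in the example of [8]. We also do not know whether Theorem 2.3 holds for randomized methods, or what the best dependence of $U$ on $r$ is.
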